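# The Volume of Chaotic Unitaries Tends to One along All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary operator on $\mathbb C^d$ is called chaotic if its PVM-dynamical entropy equals $\ln d$, that is, if it is unitarily similar to a rescaled complex Hadamard matrix. Słomczyński and Szczepanek found the Haar volume of the set of such operators for $d=2,3$ and conjectured that it decreases with $d$, possibly to zero. We prove that this volume is at least $1-\exp(-d^{1/5})$ for every sufficiently large $d$, prime dimensions included. The reason is deterministic: for large $d$, a unitary is chaotic whenever the number of its eigenvalues in each arc differs from the uniform share by at most $c_0d^{1/4}/\ln d$, where $c_0>0$ is an absolute constant. It follows that the gap between $\ln d$ and the mean PVM-dynamical entropy vanishes faster than any power of $d$.

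## I. Introduction

Picture a sealed optical device with $d$ input and $d$ output fibres, which we would like to use as a fair die. Whichever fibre a photon enters, it should leave by each of the $d$ exits with probability $1/d$. We may not open the box. We may only place an interferometer of our own design in front of it, and the inverse interferometer behind it. If the box was picked at random, what is our chance of success? With two fibres it is about 82%, and with three about 59%. It is tempting to extrapolate. We shall see, however, that with many fibres the game is almost impossible to lose.

The puzzle comes from the theory of quantum dynamical entropy, which measures the randomness of the outcomes when a unitary evolution alternates with a measurement [2], [3]. Słomczyński and Szczepanek [1] maximised this entropy rate over orthonormal bases and called a unitary *chaotic* if the maximum is $\ln d$. They showed that these are exactly the operators that can be turned into a fair die, and obtained the two numbers above. They conjectured that the volume of chaotic unitaries decreases with the dimension, possibly to zero. They also proved that the mean entropy lies within $1-\gamma\approx0.42$ of $\ln d$.

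Chaoticity of the powers of a unitary was later examined in [4], and spectra of special Hadamard matrices in [5]. Unitary similarity to a matrix with entries of equal modulus was studied, under the name of apportionment, in [6]. We know of no published result that determines the behaviour of the volume for large $d$.

We prove that it tends to one, with no arithmetic condition on $d$. This requires complex Hadamard matrices with $d$ exactly prescribed eigenvalues. The standard large families, such as those of Diţă [7], rely on a factorisation of $d$, while in prime orders continuous families such as Petrescu's [8] are much harder to find; see [9]. Most of our work goes into removing this dependence on factorisation.

Several ingredients are borrowed. Spreading a sparse pattern by small Hadamard blocks goes back to Goethals and Seidel [10], and is used for unitary similarity in [6]. Adding a real and an imaginary sign pattern is the mechanism behind two-valued Hadamard matrices, as in [11]. We also use Diţă's phases [7], orthogonal designs [12], and a way of passing on fractional weights that resembles spectral tetris [13].

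In Sec. II we state the results. In Sec. III we solve an inverse spectral problem for perturbed cyclic shifts, and reduce the main theorem to realising their direct sums as Hadamard matrices. Sec. IV contains a method of building complex Hadamard matrices of any large order from small gates. In Sec. V we wire these gates into the required cycles.

## II. Chaotic unitaries – definition and main results

The *PVM-dynamical entropy* of $U\in\mathsf U(d)$ is
$$H^{\rm dyn}(U):=\max_{(e_j)}\frac1d\sum_{j,l=1}^d\eta\big(|\langle e_j|U|e_l\rangle|^2\big),$$
where $\eta(x):=-x\ln x$ and the maximum is over orthonormal bases. Call a unitary matrix *flat* if all its entries have the same modulus. Then $U$ is chaotic if and only if it is unitarily similar to a flat matrix [1]. This property depends only on the spectrum and is unaffected by an overall phase.

Let $C_d$ be the set of chaotic unitaries and $m$ the normalised Haar measure. The *discrepancy* of $U$ is
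$$\Delta(U):=\sup_{\mathcal A}\Big|\#\{\text{eigenvalues of }U\text{ in }\mathcal A\}-\frac{d|\mathcal A|}{2\pi}\Big|,$$
where $\mathcal A$ runs over arcs of the unit circle and multiplicities are counted.

**Theorem 1 (evenly spread spectra).** *There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$, every $U\in\mathsf U(d)$ with $\Delta(U)\le c_0d^{1/4}/\ln d$ is chaotic.*

**Theorem 2 (volume and mean entropy).** *For all sufficiently large $d$,*
$$m(C_d)\ge1-e^{-d^{1/5}},\qquad \ln d-\langle H^{\rm dyn}\rangle_{\mathsf U(d)}\le e^{-d^{1/5}}\ln d .$$

*Proof.* The number $N_j$ of eigenphases of a Haar unitary in $[0,2\pi j/d)$ is distributed as a sum of independent Bernoulli variables, with mean $j$ and variance at most $1+\ln d$ [14]. For $\tau:=d^{1/4}/\ln^2d$ and large $d$, Bernstein's inequality gives $\Pr(|N_j-j|>\tau)\le2e^{-\tau/2}$. Hence $\Delta(U)\le2\tau+2$ outside a set of measure at most $2de^{-\tau/2}$, and Theorem 1 applies. The second inequality follows from the first, as $H^{\rm dyn}\ge0$. ∎

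The proof of Theorem 1 uses two constants. First we fix $k=2^\kappa$, with $\kappa$ odd and large. Then we fix a power of four $q$, large in terms of $k$. The dimension is large in terms of both. Implied constants may depend on $k$ and $q$, except in $O(\sqrt k)$, where they are absolute.

**Proposition 3 (splitting the dimension).** *Every large $d$ can be written as*
$$d=nkqb+r,\qquad 1\le r\le n,\qquad b<kn,\tag{1}$$
*where $b$ is the order of a real Hadamard matrix and*
$$\rho:=\frac{qb^2}{d}\in\Big[\frac q{2q+1},\frac{2q}{4q+1}\Big].\tag{2}$$

*Proof.* By Seberry's theorem [15], a real Hadamard matrix of order $2^jv$ exists whenever $2^j\ge4v^2$. Fix $2^j\asymp d^{5/14}$ and put $b=2^jv$. Condition (2) confines $v$ to an interval whose length and endpoints are of order $v_0:=d^{1/7}$, so the theorem applies.

For a fixed integer $h\neq0$, the function $\phi(v)=hd/(kq2^jv)$ has fourth derivative of order $\lambda=v_0^{-1/2}$ on this interval. Van der Corput's test [16, Thm. 5.13] gives
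$$\sum_ve^{2\pi i\phi(v)}=O\big(v_0\lambda^{1/14}+v_0^{3/4}\lambda^{-1/14}\big)=o(v_0).$$
By Weyl's criterion, the fractional part of $d/(kqb)$ lies in $(0,1/(k^2q)]$ for some $v$. Let $n$ be its integer part. Then $1\le r\le b/k$ and $n\ge b/(k\rho)-1>b/k$. ∎

We keep these numbers throughout. Note that $1/3<\rho<1/2$. Put
$$s:=\sqrt{1-2\rho},\qquad c:=\sqrt{2\rho},\qquad\sigma:=\sqrt{r/d}.$$
Then $1/(4q+1)\le s^2\le\rho/q$ and $\sigma=O(d^{-1/4})$.

## III. Spectra of perturbed cycles

Let $Q:=2q=2^\ell$, and let $W:=Q^{-1/2}((-1)^{x\cdot y})_{x,y\in\mathbb F_2^\ell}$ be the Walsh matrix. Denote by $\mathcal F$ the space of real matrices of the form
$$f_{xy}=\sum_{j=0}^\ell\theta_j(x_1,\dots,x_j,y_{j+1},\dots,y_\ell).$$
For $f\in\mathcal F$, the entrywise product $W\circ e^{if}$ is a flat unitary, cf. [7]. Indeed, it equals $D_\ell H_\ell\cdots D_1H_1D_0$, where $D_j=\operatorname{diag}(e^{i\theta_j})$ and $H_j$ is the Hadamard gate on the $j$-th bit. For each $j\ge1$, the $j$-th summand contains $Q/2$ characters involving $x_j$, and all these characters are distinct. Hence $\dim\mathcal F\ge D:=\ell Q/2$. Also, $\mathcal F$ contains the indicator of each row.

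For a unitary $V_0$ such that $V:=V_0\circ e^{if}$ is unitary, put
$$\Gamma(V_0,f):=\begin{bmatrix}s&cV_0\\-cV_0^*&s\end{bmatrix}^*\begin{bmatrix}s&cV\\-cV^*&s\end{bmatrix}=\begin{bmatrix}s^2+c^2V_0V^*&sc(V-V_0)\\sc(V_0-V)^*&s^2+c^2V_0^*V\end{bmatrix}.\tag{3}$$
This is a unitary of determinant one, equal to $\mathbb I$ for $f=0$.

A *probe* consists of integer positions $x_1,\dots,x_Q,y_1,\dots,y_Q$, with every $x_i$ smaller than every $y_j$, and a matrix $V_0$. The matrix is obtained from $W$ or $iW$ by negating some columns. A *layout* of length $N$ is a family of probes whose positions

- lie in $[N/5,4N/5]$,
- differ pairwise by at least $28$,
- number at most $9N/\ell$ in total.

Choose $f\in\mathcal F$ for each probe. Let $Z$ be the unitary on $\mathbb C^N$ that acts, for each probe, as $\Gamma(V_0,f)$ on the coordinates $(x_i,y_j)$ and as $\Gamma(-V_0,-f)$ on $(x_i+2,y_j+2)$. Elsewhere $Z$ is the identity.

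Next, let
$$P(z):=(1-a_0z)\,p(z)^{\mu_+}p(-z)^{\mu_-},\qquad p(z):=1+\sum_{j=1}^{32}p_jz^j,\tag{4}$$
where $|a_0|<1$ and $\sum|p_j|<1$. Here $\mu_+\ne\mu_-$ are positive integers depending only on $k$ and $q$, which are fixed in Sec. V. Put $w(z):=\bar P(1/z)/P(z)$, where the bar conjugates coefficients. For $|\omega|=1$, let $S(z)$ be the weighted cyclic shift
$$e_0\mapsto e_1\mapsto\dots\mapsto e_{N-1}\mapsto\omega w(z)e_0 .$$
The *cycle polynomial* is
$$\chi(z):=P(z)\det\big(\mathbb I-zS(z)Z\big).\tag{5}$$

We write $\theta$ for the list of all parameters $f$ and $p_j$. The norm $\|\cdot\|$ is the sum of the moduli of the entries of a list or matrix, or of the Fourier coefficients of a function on the circle. Let $\mathcal E$ be the real space of polynomials $\sum_{j=1}^{N-1}\epsilon_jz^j$ with $\epsilon_{N-j}=-\omega\bar\epsilon_j$, and set
$$\Lambda\xi:=\xi(z)-\omega z^N\bar\xi(1/z).$$

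**Proposition 4 (expansion).** *For large $N$ we have $\chi\in1-\omega z^N+\mathcal E$. If $\|\theta\|$ and $|a_0|$ are small, then, uniformly in $N$ and in the layout,*
$$\|\chi-(1-\omega z^N)-\Lambda\xi_\theta\|=O(\|\theta\|^2+|a_0|),$$
*where*
$$\xi_\theta:=\sum_{j=1}^{32}(\mu_++(-1)^j\mu_-)p_jz^j-2isc\sum_{\rm probes}\sum_{j,l}(V_0)_{jl}f_{jl}z^{y_l-x_j}.$$

*Proof.* The determinant in (5) is affine in $w$, so $\chi$ is a Laurent polynomial. Expand it over permutations. A cycle that uses the entry containing $w$ passes through all positions below $N/5$, so its power of $z$ exceeds $\deg P$. Thus $\chi$ is a polynomial with $\chi(0)=1$. For $|z|=1$, the matrix $-zS(z)Z$ is unitary with determinant $-\omega wz^N$, and $\overline{P(z)}=wP(z)$. This gives $\overline{\chi(z)}=-\chi(z)/(\omega z^N)$, which proves the first assertion.

Write $Z=\mathbb I+X$, so that $\|X\|=O(\|\theta\|)$, and expand in the entries of $X$. The bipartite graph of non-zero entries of $\mathbb I-zS(z)$ is a cycle. Hence each proper minor of this matrix has at most one non-zero term, and the terms of order at least two in $X$ have total norm $O(\sum_{j\ge2}\|X\|^j)$.

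The term of order zero is $P(z)-\omega z^N\bar P(1/z)$, which yields the first sum in $\xi_\theta$. In the term of order one we may, within the stated error, put $P=w=1$ and linearise $X$ in $f$. This term then equals
$$-\sum_{j=1}^Nz^j\operatorname{tr}(S^jX).$$
By (3), the linearisations of $\Gamma(V_0,f)$ and $\Gamma(-V_0,-f)$ have opposite diagonal blocks, whose contributions cancel. They have the same upper right block $isc\,V_0\circ f$. An entry $X_{xy}$ with $x<y$, together with $X_{yx}=-\bar X_{xy}$, contributes $\Lambda(-X_{xy}z^{y-x})$. This yields the second sum. ∎

A probe has $2Q$ positions but at least $\ell Q/2$ parameters. This surplus lets a sparse layout control every coefficient.

**Proposition 5 (local surjectivity).** *There is $\varepsilon>0$ such that every large $N$ admits a layout with the following property. If $|\omega|=1$, $|a_0|\le\varepsilon$, and $\epsilon^*\in\mathcal E$ satisfies $\|\epsilon^*\|\le\varepsilon$, then $\chi=1-\omega z^N+\epsilon^*$ for some $\theta$.*

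*Proof.* Fix an even $A$, large in terms of $Q$. For $0\le j\le N/(2A)$ consider the integer intervals
$$\mathcal W_j:=33+jA+[0,A),\qquad\mathcal X_j:=\lfloor N/2\rfloor-jA/2+[0,A),\qquad\mathcal Y_j:=\mathcal X_j+\mathcal W_j .$$
We treat the windows of exponents $\mathcal W_j$ in turn, each with at most $4A/D$ probes placed in $\mathcal X_j\cup\mathcal Y_j$. This makes at most $16A/\ell$ positions per window, and at most $9N/\ell$ in all.

Call a position *free* if its distance from all positions chosen so far is at least $28$. Each interval $\mathcal X_j$ or $\mathcal Y_j$ comes within distance $28$ of at most $20$ such intervals. So it never contains more than $55\cdot20\cdot16A/\ell\le A/4$ positions that are not free. Consequently:

(∗) for each $h\in\mathcal W_j$ there are at least $A/2$ points $x\in\mathcal X_j$ with $x$ and $x+h$ both free.

First we use real matrices $V_0$. Let $\mathcal L$ be the space of real polynomials with exponents in $\mathcal W_j$ already obtained as sums $\sum(V_0)_{il}f_{il}z^{y_l-x_i}$ over the probes of this window. Choose $\mathcal B\subset\mathcal W_j$ so that the monomials $z^h$, $h\in\mathcal B$, form a basis of a complement of $\mathcal L$. There are two cases.

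*Suppose $|\mathcal B|\ge A/D$.* Join free points $x\in\mathcal X_j$ and $y\in\mathcal Y_j$ when $y-x\in\mathcal B$. By (∗), some residue class of $x$ modulo $28$ carries at least $A^2/(56D)$ edges. Count stars with $Q$ leaves and use convexity, as in [17]. This gives $x_1,\dots,x_Q$ in that class with at least $c'A$ common neighbours, where $c'>0$ depends only on $Q$. Among these neighbours choose $y_1,\dots,y_Q$ greedily, at mutual distances at least $28$ and with all differences $y_l-x_i$ distinct. The differences lie in $\mathcal B$, so this probe raises $\dim\mathcal L$ by at least $D$.

*Suppose $0<|\mathcal B|<A/D$.* Take $h\in\mathcal B$, let $x_1$ be the largest point given by (∗), and put $y_1:=x_1+h$. Choose the other $x_i$ in $\mathcal X_j$ below $x_1$ and the other $y_l$ in $x_1+\mathcal W_j$, all free and suitably separated. Let $f$ be the indicator of the first row. Negating the first column of $V_0$ changes the resulting polynomial by a non-zero multiple of $z^h\notin\mathcal L$. So one of the two signs raises $\dim\mathcal L$.

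After at most $2A/D$ probes, $\mathcal L$ is the whole space. Repeating the procedure with imaginary $V_0$ gives the imaginary parts.

Up to translation there are only finitely many possible configurations for a window, and $sc$ is bounded below. The exponents $1,\dots,32$ are controlled by $p$. Every $\epsilon\in\mathcal E$ equals $\Lambda\xi$ for some $\xi$ with exponents in $[1,N/2]$ and $\|\xi\|\le\|\epsilon\|$. Hence there is a linear map $\epsilon\mapsto\theta(\epsilon)$, bounded independently of $N$ and $\omega$, with $\Lambda\xi_{\theta(\epsilon)}=\epsilon$.

By Proposition 4, the continuous map
$$\epsilon\mapsto\epsilon+(1-\omega z^N+\epsilon^*)-\chi_{\theta(\epsilon)}$$
takes values in $\mathcal E$ of norm at most $\varepsilon+O(\|\epsilon\|^2+\varepsilon)$. For small $\varepsilon$ it preserves a small ball, and Brouwer's theorem provides the required fixed point. ∎

The next theorem is proved in Secs. IV and V. For $I=0,\dots,n-1$, put $N_I:=kqb+1$ if $I<r$, and $N_I:=kqb$ otherwise. Thus $\sum N_I=d$.

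**Theorem 6 (realisation).** *For every large $d$ there are numbers $a_{0,I}$ with $|a_{0,I}|\le\sigma$ and a phase $\Omega$ with the following property. Let $\chi_I$ be any cycle polynomials of lengths $N_I$, with $a_0=a_{0,I}$ and with phases satisfying $\prod\omega_I=\Omega$. Then $\prod_I\chi_I(z)=\det(\mathbb I-zM)$ for some chaotic $M\in\mathsf U(d)$.*

*Proof of Theorem 1.* Multiplying $U$ by a phase, we may assume that $\det(-U)=(-1)^n\Omega$.

The union of a regular $r(kqb+1)$-gon and a regular $(n-r)kqb$-gon has discrepancy at most $2$, and it splits into regular $N_I$-gons. Match its points with the eigenvalues of $U$ in order of argument. Matched points differ in angle by at most $\delta:=2\pi(\Delta(U)+2)/d$.

Fix $I$ and write $N=N_I$. Let $\lambda_j$ be the eigenvalues matched with the $I$-th polygon. Rotate this polygon by at most $\delta$ so that its vertices $\zeta_j$ satisfy $\prod\zeta_j=\prod\lambda_j$, and define $\omega_I$ by $\prod(1-\zeta_jz)=1-\omega_Iz^N$. Then $\prod_I\omega_I=\Omega$, and
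$$\epsilon^*_I:=\prod_j(1-\lambda_jz)-\prod_j(1-\zeta_jz)\in\mathcal E .$$

On the circle $|z|=1-1/N$ we have $\sum_j|1-\zeta_jz|^{-1}=O(N\ln N)$. Taking the ratio of the two products gives $|\epsilon_I^*(z)|=O(\delta N\ln N)$ there. Since $N=O(\sqrt d)$, Parseval's identity and the Cauchy–Schwarz inequality yield
$$\|\epsilon_I^*\|=O(\delta N^{3/2}\ln N)=O\big((\Delta(U)+2)d^{-1/4}\ln d\big).$$

For small $c_0$ and large $d$, Proposition 5 shows that each $\prod_j(1-\lambda_jz)$ is a cycle polynomial with $a_0=a_{0,I}$. By Theorem 6, $U$ has the spectrum of a chaotic unitary. ∎

## IV. Complex Hadamard matrices built from gates

Let $G:=\mathbb F_2^\kappa$, and let $K$ be the $\mathbb F_2$-vector space with $q$ elements. Fix a hyperplane $G_0\subset G$ and $t\in G\setminus G_0$.

A *site* is a triple $(I,g,a)\in\mathbb Z_n\times G\times K$, and the sites with a given $I$ form a *cluster*. A *register* in a cluster is a copy of $\mathbb C^G\otimes\mathbb C^K$. Its basis vectors, called *lines*, correspond to the sites of the cluster. Translation of a register by $u\in G$ is denoted by $T_u$.

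A *gate* is a unitary matrix whose columns (inputs) and rows (outputs) are divided into registers. One gate, the *border gate*, has in addition $r$ border rows and $r$ border columns. A *system* is a family of gates with exactly $b$ input and $b$ output registers in each cluster.

A *wiring* of a system matches the $b$ outputs at each site with the $b$ inputs at that site, and each border output with the corresponding border input. It turns the direct sum of the gates into a unitary $M$ of order $d$.

**Proposition 7 (flatness).** *Suppose that a system satisfies the following conditions.*

*(i) Between each ordered pair of sites the gates have at most two non-zero entries, $y$ and $y'$, and these obey $|y|^2+|y'|^2=\rho/q$ and $\operatorname{Re}(\bar yy')=0$. One of them may be absent.*

*(ii) Each border row and each border column has exactly one non-zero entry at every site, of squared modulus $b/d$.*

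*(iii) The entries of the $r\times r$ border corner have squared modulus $1/d$.*

*Then $M$ is chaotic for every wiring.*

*Proof.* Conjugate the $b$ coordinates at each site by a normalised real Hadamard matrix of order $b$. An entry between two sites becomes $(\pm y\pm y')/b$, of squared modulus $\rho/(qb^2)=1/d$. An entry between a site and the border has squared modulus $(b/d)/b$. The corner is unchanged. ∎

We arrange (i) for many pairs of sites at once. The *slot* $(I,J,g)$ consists of all pairs with output site $(I,h+g,a)$ and input site $(J,h,a')$, where $h\in G$ and $a,a'\in K$. The $k$ slots with given $I$ and $J$ form a *cell*.

Gates *put the value* $y$ on a slot if they contribute one entry $\pm y/\sqrt q$ to each of its pairs. Values are considered up to sign. The *weight* of a set of entries is the sum of their squared moduli divided by $kq$. Thus a value $y$ has weight $|y|^2$, and the rows or columns of one register have weight $1$. A slot is *full* if its pairs satisfy (i), in which case it has weight $\rho$.

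We need three kinds of building blocks.

*Sign matrices.* For a subgroup $E\subset G$ of order four, let $R_E:=\frac12\sum_{e\in E}T_e-\mathbb I$. Let $\beta_E$ be its tensor product with a tensor power of the same $4\times4$ matrix, acting on $\mathbb C^K$. Then $\beta_E$ is real, symmetric and orthogonal, has non-zero trace, and commutes with the translations of $G\times K$. It puts the value $1/2$ on the four slots $g\in E$.

Let $W_E$ be the Walsh matrix of $E\times K$, acting trivially on a chosen complement of $E$. Its columns are eigenvectors of $\beta_E$. So $W_E$ and $\beta_EW_E$ also put the value $1/2$ on these slots.

We also fix a flat real matrix $\mathsf H=(\mathbb I+\Xi)/\sqrt q$ on $\mathbb C^K$ with $\Xi^{\mathsf T}=-\Xi$. Such skew Hadamard matrices exist in every order that is a power of two [12].

*Bridges.* Let $A,B$ be commuting normal operators on a register with $AA^*+BB^*=\mathbb I$, and let $g+g'=h+h'$. Then
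$$\begin{bmatrix}T_g&0\\0&T_{h'}\end{bmatrix}\begin{bmatrix}A&B\\-B^*&A^*\end{bmatrix}\begin{bmatrix}\mathbb I&0\\0&T_{g+h}\end{bmatrix}\tag{6}$$
is a gate on two registers. The slots of its diagonal blocks are translated by $g$ and $g'$, and those of the other two blocks by $h$ and $h'$.

If $AA^*$ is scalar, the *standard bridge* over $A$ has $B$ equal to a non-negative multiple of $R_E\otimes\mathsf H$, with $E\subset G_0$. Its blocks $B$ and $-B^*$ put equal real values, of weight at most $1/4$, on eight slots.

*Mixers.* Let $g_1,\dots,g_j\in G_0$ be affinely independent, or let them form an affine plane. Then there are signed translations $\Sigma_1,\dots,\Sigma_j$ by these elements such that $\sum_i\sqrt{w_i}\,\Sigma_i$ is orthogonal whenever $w_i\ge0$ and $\sum w_i=1$. To see this, translate $g_1$ to $0$. In the first case, take the identity and the anticommuting skew matrices $\mathsf X_i\mathsf Z_i\mathsf Z_{i-1}\cdots\mathsf Z_2$, $2\le i\le j$. Here $\mathsf X_i,\mathsf Z_i$ are Pauli matrices for a basis of $G$ extending $g_2,\dots,g_j$. In the second case, take left multiplication by the four quaternion units.

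Tensoring with $\mathsf H$ or $i\mathsf H$ gives a gate that puts real or imaginary values of arbitrary weights $w_i$ on these slots. Any set of at most four distinct elements is admissible.

As long as only $O(\sqrt k)$ slots of each cell are in use, a gate that occupies boundedly many slots can be translated onto empty ones. Likewise, a standard bridge with prescribed $g\ne g'$ can be given empty slots for $B$ and $-B^*$: take $E\not\ni g+g'$ and avoid $O(\sqrt k)$ choices of $h$. We use this freedom without further comment.

**Proposition 8 (completion).** *Suppose we are given gates of two kinds, special and ordinary, which use $O(\sqrt k)$ slots in each cell and satisfy the following.*

*(a) The special gates have $\nu$ input and $\nu$ output registers in each cluster, with $\nu$ even. They include a border gate satisfying (ii) and (iii). Outside the border, their entries form values of weight at most $1/4$, at most one on each slot.*

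*(b) The special values on $(I,J,g)$, $(I,J,g+t)$ and $(J,I,g)$ coincide.*

*(c) In each cell, the non-real special values with $g\in G_0$ can be matched in conjugate pairs.*

*(d) The ordinary gates use only slots with $g\in G_0$ that carry no special value. They leave each such slot either full or with a single real value of weight below $\rho$.*

*Then we can add ordinary gates, and adjoin to each ordinary gate $B$ a partner $T_uB^*$, so as to obtain a system in which every slot is full. Here $u\in G\setminus G_0$, and $u=t$ for the gates originally given.*

*Proof.* We first fill all slots with $g\in G_0$. Call such a slot *open* if it carries a single real or imaginary value and is not full. The *deficit* of a cell is $\rho k/2$ minus the weight already placed on its slots with $g\in G_0$.

*Step 1: complex values.* Let $x$ and $\bar x$ be matched special values on $(I,J,g)$ and $(I,J,g')$. Put $y:=i(x/|x|)\sqrt{\rho-|x|^2}$, and place in this cell a standard bridge over $y\mathsf H$, with $h\in G_0$. Both slots become full. After this step, each slot with $g\in G_0$ is empty, open or full.

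*Step 2: integer deficits.* By (1) and (2), $nk\rho=b-rb/d$. By (a) and (ii), the special gates have weight $\nu-rb/d$ in the cells of any given output cluster. By (b), half of this weight lies on slots with $g\in G_0$. So the deficits of these cells add up to
$$\frac{b-\nu}2-\#\{\text{ordinary output registers in the cluster}\},\tag{7}$$
which is an integer. The same holds for input clusters.

Go through the pairs $0\le I,J\le n-2$ in lexicographic order. For each, place a standard bridge over $\sqrt\tau\,R_E\otimes\mathsf H$, with outputs in the clusters $I,I+1$ and inputs in $J,J+1$. Choose $\tau\in[0,1)$ so that the deficit of the cell $(I,J)$ becomes an integer. Later bridges do not touch this cell. By (7), the deficits in the last row and column then become integers too. Each cell has met at most four of these bridges.

*Step 3: filling a cell.* A *move* consists of the following. Take at most two open slots of the same type, real or imaginary, and fill them with a mixer of the opposite type. This uses weight less than $2\rho<1$. Put the rest of the mixer's weight on empty slots, filling all of them except possibly the last. Since $3\rho>1$, three empty slots suffice.

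A move on two slots reduces the number of open slots. A move on one slot replaces it by at most one open slot of the other type. So after $O(\sqrt k)$ moves at most one open slot remains. During these moves empty slots are plentiful, and we choose them so that the elements $g_i$ are affinely independent.

From then on, each move fills the open slot, if there is one, and involves at most four slots. Any choice of empty slots is therefore admissible. Each move lowers the deficit by one, so we can continue until it is zero. By (7), each cluster now has $(b-\nu)/2$ ordinary output registers, and as many ordinary input registers.

*Step 4: partners.* Passing from $B$ to $T_tB^*$ carries the entries on the slot $(I,J,g)$, conjugated, to the slot $(J,I,g+t)$. We use this partner for all gates except the bridges of Step 1. For those we use $T_{t+g+g'}B^*$. It puts $y$ on $(J,I,g+t)$ and $\bar y$ on $(J,I,g'+t)$, where the special values are $x$ and $\bar x$ by (b). Its real values lie on the same slots as those of $T_tB^*$, because $g+g'=h+h'$.

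By (b), all slots with $g\notin G_0$ are now full. Each cluster has $b$ input and $b$ output registers. ∎

## V. Wiring the gates into cycles

We now prove Theorem 6. A *circuit* is a set of gates in which some output registers have been wired to input registers. The remaining registers are its *terminals*. Splitting its matrix into terminal and internal parts, we define its *transfer matrix* by
$$\Theta(z):=zM_{\rm tt}+z^2M_{\rm ti}(\mathbb I-zM_{\rm ii})^{-1}M_{\rm it}.$$
If a wired system is divided into circuits, Schur's formula gives
$$\det(\mathbb I-zM)=\det(\mathbb I-\Theta(z))\prod_{\rm circuits}\det(\mathbb I-zM_{\rm ii}),\tag{8}$$
where $\Theta$ now collects all the transfer matrices, with their terminals wired.

For instance, an ordinary gate followed by its partner has transfer matrix $z^2T_u$. As a second example, take
$$\begin{bmatrix}-\bar a&\sqrt{1-|a|^2}\\\sqrt{1-|a|^2}&a\end{bmatrix}\tag{9}$$
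and wire its second output to its second input. The transfer function is $z^2(1-\bar a/z)/(1-az)$, and the internal determinant is $1-az$.

We specify three kinds of circuits, complete them to a system, and then join their terminals.

### A. The special circuit

Write $G=E\oplus\{0,\pi_0\}\oplus G_1\oplus G_2$, where $t\in E$, $|E|=4$ and $G_1\cong G_2$. In each cluster, one register passes through the following stages, in order.

*1) The loop gate.* Let $p(z)=\prod_{j=1}^{32}(1-a_jz)$ be the polynomial prescribed for the cluster. Fix a subgroup $G_3\subset G_1$ of order $32$. Let $A$ be the combination of translations by $G_3$ with eigenvalues $a_1,\dots,a_{32}$. Substitute $A$ for $a$ in (9), multiply all four blocks by $\beta_E$, and wire the second register to itself. Translate the first input and first output register so that the four blocks use distinct cosets of $E\oplus G_3$.

On each character of $G\times K$, the gate acts up to signs as (9) with $a=\pm a_j$. The sign of $a$ is the eigenvalue of $\beta_E$. So the internal determinant is $p(z)^{\mu_+}p(-z)^{\mu_-}$, where $\mu_+-\mu_-=\operatorname{tr}\beta_E/32\ne0$. This defines the exponents in (4). The two diagonal blocks carry conjugate values, and the other two carry real values.

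*2) Four phase gates.* The register of cluster $I$ goes to cluster $I+1$ and back, through two gates $\varphi_I\beta_E$. It then goes to cluster $I-1$ and back, through two gates $\bar\varphi_{I-1}\beta_E$. Here $|\varphi_I|=1$. Each of the cells $(I,I+1)$ and $(I+1,I)$ receives both the values $\varphi_I/2$ and $\bar\varphi_I/2$.

*3) The border.* Index $\mathbb C^r$ by $x\in\{-\frac{r-1}2,\dots,\frac{r-1}2\}$, and let $F:=r^{-1/2}(e^{2\pi ixy/r})$. This is a symmetric unitary whose square is the reflection $x\mapsto-x$. Hence it has a real orthonormal eigenbasis $v_0,\dots,v_{r-1}$. Each $v_l$ is either even, with eigenvalue $\lambda_l=\pm1$, or odd, with $\lambda_l=\pm i$.

Since $r\le n$, the matrix
$$\Phi_{(I,\pm),x}:=(2n)^{-1/2}e^{\pm2\pi iIx/n}\qquad(0\le I<n)$$
is an isometry into $\mathbb C^{\mathbb Z_n}\otimes\mathbb C^{\{0,\pi_0\}}$. Up to a phase, it maps $v_l$ to $o_l\otimes(1,\pm1)/\sqrt2$, where the sign is the parity of $v_l$ and the vectors $o_l\in\mathbb R^n$ are orthonormal. Complete them to the columns $o_0,\dots,o_{n-1}$ of an orthogonal matrix $O$.

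Let $X$ be the unitary, diagonal in the basis $o_l\otimes(1,\pm1)$, that satisfies $X\Phi v_l=-\bar\lambda_l\Phi v_l$. On the remaining basis vectors let it equal $1$ for the sign $+$ and $i$ for the sign $-$. Let $P_1,P_2$ be the averaging projections over $G_1,G_2$. Choose a phase $\alpha$ with $\alpha+\bar\alpha=1+\sigma$, and put
$$Y:=X\otimes\mathbb I+X\Phi\Phi^*\otimes\big((\alpha-1)P_1+(\bar\alpha-1)P_2\big).$$
This operator is diagonal in the basis formed by the $o_l$ and the characters. All its eigenvalues are phases, except for $-\sigma\bar\lambda_l$ on $\Phi v_l\otimes{\rm const}$.

Let $\Pi_0,\dots,\Pi_{4q-1}$ be the projections onto the characters of $E\times K$, with $\Pi_0$ trivial. Let $\mathsf P_j$ be the permutation $I\mapsto j-I$ of the clusters, and fix $u\in G$ outside $E+\{0,\pi_0\}+(G_1\cup G_2)$. Put
$$L:=\sum_{j\ge1}\mathsf P_j\otimes T_u\Pi_j .$$
Different summands of $L$ lie in different cells. Let $\hat\Phi$ be $\Phi$ tensored with the constant unit vector in all remaining coordinates. The border gate and the *return gate* are
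$$\begin{bmatrix}Y\otimes\Pi_0+L&\sqrt{1-\sigma^2}\,\hat\Phi\\\sqrt{1-\sigma^2}\,\hat\Phi^*&\sigma F\end{bmatrix}\qquad\text{and}\qquad\mathbb I\otimes\Pi_0+L .$$

On the span of $\hat\Phi v_l$ and $v_l$, the border gate equals (9) with $a=\sigma\lambda_l$. So both gates are unitary. Conditions (ii) and (iii) hold because $(1-\sigma^2)/(nkq)=b/d$ and $\sigma^2/r=1/d$. Both gates use $O(\sqrt k)$ slots per cell, with values of modulus at most $1/(4\sqrt q)$.

The matrices $X$ and $X\Phi\Phi^*$ are real symmetric for the sign $+$ and imaginary symmetric for the sign $-$. Therefore the values of $Y\otimes\Pi_0$ are symmetric in $I,J$. They are conjugated by adding $\pi_0$ and exchanging $G_1$ with $G_2$.

Stage 3 consists of four gates in succession: the ordinary gate $O\otimes\beta_{E'}$ with $E'\subset G_0$, the border gate, the return gate, and the partner of the first gate. Since $L^2=\mathbb I-\Pi_0$, its transfer matrix preserves the clusters and is diagonal in the characters of each register. We put $a_{0,I}:=\sigma\lambda_I$ for $I<r$, and $a_{0,I}:=0$ otherwise.

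*4) Change of basis.* For each vector in a basis of $\{0,\pi_0\}\oplus G_1\oplus G_2$, apply $\beta_E$ times the Hadamard gate on that coordinate. Then apply $W_E$. These $\kappa-1$ gates turn characters into lines, up to sign. Their transposes are placed, in reverse order, before stage 1.

All these gates are special, except $O\otimes\beta_{E'}$ and its partner. Thus $\nu=2\kappa+6$.

We make their slots disjoint as follows. Leave the loop gate in place, and translate the register outputs of the border gate off its slots. Then translate the outputs of the remaining gates, one type at a time. We use one translation for all gates $\varphi_I\beta_E$, another for all gates $\bar\varphi_I\beta_E$, and an element of $G_0$ for the ordinary gate. These choices do not depend on the cluster or on the parameters. Conditions (a)–(c) now hold.

Conjugation by the gates of stage 4 turns a signed translation by an element of $G$ into another one. So the whole circuit maps each line to its translate by a fixed element of $G$, multiplied by a scalar function. The product of these functions over cluster $I$ is
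$$\omega^0_I\,(\varphi_I\bar\varphi_{I-1})^{2kq}\,z^{L_I}\,w_I(z).\tag{10}$$
Here $\omega_I^0$ is a phase independent of the parameters, and $L_I=kq(\nu+2)+N_I-kqb=O(1)$. The internal determinant is the product of the polynomials (4) over all clusters.

Put $\Omega:=\prod\omega_I^0$. Whenever $\prod\omega_I=\Omega$, we can choose the $\varphi_I$ successively so that the constant in (10) equals $\omega_I$ for every $I$.

### B. Triangles

Fix $E'\subset G_0$ of order four, and define $W_{E'}$ by a complement containing $t$. For all $J,j\in\mathbb Z_n$, place the three ordinary gates
$$T_{u_1}W_{E'},\qquad T_{u_2}\beta_{E'},\qquad T_{u+u_1+u_2}(\beta_{E'}W_{E'})^{\mathsf T}$$
along the path of clusters $J\to J+j\to J+2j\to J$. The element $u$ runs cyclically through $G_0$ as $j$ varies. The elements $u_1,u_2\in G_0$ are taken in the complement so that only empty slots are used. This is possible because each cell receives at most four such gates.

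This circuit, a *triangle*, has transfer matrix $z^3T_u$. The three partners, in reverse order, form a triangle with transfer matrix $z^3T_{u+t}$. So in each cluster every shift in $G$ is produced by at least $\lfloor2n/k\rfloor$ triangles.

### C. Flexible gates

Fix $0\ne e\in G_0$. In each cell place an ordinary gate (6) with $A=s\mathbb I$ and $B=c\hat V$. Here $\hat V$ is a direct sum of flat unitaries of order $Q$, one on each coset of $\{0,e\}\times K$. As $c^2/Q=\rho/q$, the blocks $B$ and $-B^*$ fill their slots, whichever flat unitaries are used.

Next to it place a *filler*: the standard bridge over $s\Xi$ with the same $g,g'$. Together the two gates put the real value $s\sqrt q$, of weight at most $\rho$, on the slots $g$ and $g'$. So (d) holds.

By (1), $N_J\le k^2qn$. For large $q$, the layout of cluster $J$ therefore has at most
$$\frac{9N_J}{2Q\ell}\le\frac{9k^2n}{4\ell}\le n\tag{11}$$
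probes. Give each probe its own flexible gate with inputs in cluster $J$. In this gate use $V_0$ on the coset of $0$, $-V_0$ on the coset of $t$, and $W$ on the other cosets. In unassigned gates use $W$ throughout.

Now apply Proposition 8. After the partners have been formed, replace $V_0$ by $V_0\circ e^{if}$ and $-V_0$ by $-V_0\circ e^{-if}$ in the flexible gate of each probe, but not in its partner. All slots remain full. By Proposition 7, every wiring of this system is chaotic.

### D. Joining the terminals

Wire each ordinary gate that is not in a triangle or in the special circuit to its partner. Each circuit now maps every terminal register to a register in the same cluster, with some shift $u\in G$.

Call the $q$ sites $(I,g,\cdot)$ the *port* $g$. A terminal register splits into $k$ *cables* of $q$ lines each, running from a port $g$ to the port $g+u$. Outside the special circuit, the cables are pure delays of length $2$ or $3$, with one exception. For each probe, four cables jointly carry $z^2\Gamma(V_0,f)$, and their shifts by $t$ carry $z^2\Gamma(-V_0,-f)$.

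The lines of the special circuit have total length $L_I$ in cluster $I$. The remaining $(b-\nu)/2-1$ ordinary input registers of the cluster contribute $2kq$ each. This includes those in triangles, since $3n$ of them lie in the cluster and $2n$ triangles start there. The total length is thus $N_I$.

It remains to arrange the lines of each cluster in one cycle, with the probes at the right positions. Fix a cluster and put $n':=\lfloor n/(8k)\rfloor$.

*Closing the cables at port $0$.* A *wrapper* for the port $g$ is a pair of triangle cables $0\to g$ and $g\to0$. By part B, we can set aside $4n'$ wrappers for each port, and a further $n'$ triangle cables $0\to0$.

Join each remaining cable $g\to g+u$ to the cable $g+u\to g$ of the same register, or leave it alone if $u=0$. This gives at most $kb\le k^2n$ *round trips*. For a probe, we start its four round trips with the cables that carry $\Gamma(V_0,f)$.

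Insert each of the following round trips between the two cables of a wrapper of its own:

- those belonging to probes, of which there are at most $n'$ by (11);
- those of the special circuit;
- $n'$ round trips belonging to fillers.

Divide the other round trips evenly among the remaining wrappers of their ports, and insert them in series.

Now all cables run from port $0$ to port $0$. Call their individual lines *pieces*. A probe piece has length $10$ and meets its two matrices $\Gamma$ after $3$ and $5$ steps. There are $qn'$ designated pure delays of length $3$, and $qn'$ of length $10$. All other pieces, apart from the special ones, are pure delays of length at most $70k^3$.

*Placing the pieces.* On a circle of length $N_I$, start each probe piece three steps before its position in the layout. This leaves $\gamma_0\le9k^2qn/\ell$ gaps, each of length at least $18$. For large $q$ we have
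$$qn'\ge(70k^3+18)\gamma_0.\tag{12}$$

Put the special pieces in the gap that contains position $0$. Put the undesignated pure delays into the gaps one by one, always leaving a length of at least $18$ in each gap. This is possible by (12), since the total unfilled length never drops below $13qn'$.

The remaining length of each gap can be written as $3i+10j$ with $i,j\ge0$. The admissible $j$ form a progression with difference $3$, starting from a value at most $2$ and ending where $i\le9$. The total remaining length is $13qn'$, so $\sum j\equiv qn'\pmod3$. As $qn'\ge9\gamma_0$, we can achieve $\sum j=qn'$, and then also $\sum i=qn'$. So the designated pieces fill the gaps exactly.

*Realising this order.* Consecutive pieces must meet at the same site. Form a bipartite multigraph with one copy of the set of closed cables on each side. For each pair of consecutive pieces, draw an edge from the cable of the first to the cable of the second. This graph is $q$-regular, so by König's theorem its edges can be properly coloured by the elements of $K$.

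Each closed cable begins and ends with a triangle gate. We may permute the $q$ inputs of the first gate at port $0$, and the $q$ outputs of the last gate at port $0$, without changing any value. We can therefore make every piece begin and end at the sites given by the colours. This defines a wiring.

For this wiring, $\Theta(z)$ is a direct sum over the clusters. By (10), its $I$-th summand is obtained from $zS(z)Z$ by contracting chains of delays and moving scalar factors within the gap containing $0$. Neither operation changes $\det(\mathbb I-zS(z)Z)$. Thus (8) gives $\det(\mathbb I-zM)=\prod_I\chi_I(z)$, which proves Theorem 6. ∎

## VI. Conclusions

The fall in the volume of chaotic unitaries from qubits to qutrits does not persist: the volume tends to one along all dimensions (Theorem 2). In particular, the conjecture of [1] is false, and for large $d$ the constant $1-\gamma$ in its mean entropy bound can be replaced by $e^{-d^{1/5}}\ln d$. The same bound holds for the POVM-dynamical entropy, which lies between $H^{\rm dyn}$ and $\ln d$.

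The exponent $1/4$ in Theorem 1 cannot be raised above $1/2$. Indeed, take $j=\lfloor\sqrt d\rfloor+1$ eigenvalues equal to $1$, and let the others form a regular polygon. Then $\Delta(U)\le j+1$, but $|\operatorname{tr}U|=j>\sqrt d$, which is impossible for a flat matrix. We do not know the optimal exponent.

The dimension $d_0$ supplied by our proof is enormous, so the argument says nothing about small systems. It would be interesting to know in which dimension chaotic unitaries are rarest.
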